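# Implementing the optimal selling time: a short proof of Yoon's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a seller who chooses when to hand one object to a buyer with a private Markov value. Yoon (2021) shows that the solution of the seller's relaxed problem is dynamically implementable under four monotonicity assumptions and a pointwise bound on discounted impulse responses. We give a short, self-contained proof for finite and infinite horizons. It keeps the model's standing conditions of stochastic dominance, regularity, and summability. Of the four assumptions it uses only on-path single crossing and monotone information rent propagation, and it needs the bound only in conditional expectation. The buyer's marginal payoff turns out to be the probability that a sale occurs before an auxiliary Markov chain is killed, so its monotonicity in the report is an inclusion of events.

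Keywords: dynamic mechanism design, optimal stopping, implementability, impulse response, killed Markov chain

JEL Classification: C73; D42; D82

## 1 Introduction

We consider the sale of a single object to a buyer whose value changes over time and is known only to him. If global incentive constraints are set aside, the seller has a stopping problem whose payoff is the buyer's value less an inherited information rent. The question is whether transfers can make the buyer report truthfully when the seller follows the solution of this relaxed problem.

Theorem 2 of Yoon (2021) gives conditions under which they can. Its proof has three parts.

1. A threshold theorem on a two-dimensional state space is proved by backward induction.
2. Two further backward inductions show that the buyer's marginal payoff lies in $[0,1]$ and increases with his report.
3. A general characterization of dynamic incentive compatibility turns these properties into implementability.

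Each induction is followed by a limit argument for the infinite horizon.

We replace the three inductions by one observation. The transition density, multiplied by the discounted impulse response, has total mass at most one. It is therefore the transition density of a Markov chain that may be killed, and the buyer's marginal payoff is the probability that the mechanism sells before this happens. A probability lies in $[0,1]$, and it rises when the sale is brought forward. The same observation shows that a larger inherited rent discourages sale, which is the only consequence of the threshold theorem that implementation needs. We then write down the transfers and check them directly.

The argument proves more than the original statement. Two of Yoon's four assumptions are dropped, and his bound on impulse responses is required only on average. In particular, the theorem now covers his power-transition example, which he had to treat separately.

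Several ingredients come from earlier work. The model and assumptions are Yoon's, as is the idea of comparing two report paths through their inherited rents. Pavan *et al.* (2014) developed the impulse-response formula for marginal payoffs and showed that monotonicity of these payoffs in the report suffices for implementation. Our transfers are their extension of the payments of Myerson (1981), specialized to a single sale and verified here from scratch. Our averaged bound is a differential form of the dynamic single-crossing condition of Kruse and Strack (2015). They implement cutoff rules by transfers that depend only on the stopping decision, using a different auxiliary process. Representing the derivative of a Markov transition by a killed process is known in probability as intertwining; see Chafaï and Joulin (2013). What we add is the use of this representation to shorten and strengthen Yoon's argument.

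Section 2 sets out the model and Yoon's theorem, and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. The proofs are in Appendix A and the calculations for the second example are in Appendix B.

## 2 The selling problem

### 2.1. Types, mechanisms, and incentive compatibility

Periods are $t=1,\ldots,T$ with $T\le\infty$. The discount factor is $\delta\in[0,1]$, with $\delta<1$ if $T=\infty$. The buyer's value $\theta_t$ lies in an interval $\Theta\subseteq[0,\infty)$ with left endpoint $\underline\theta$. It is a Markov process with initial distribution $F_1$ and transitions $F_{t+1}(\cdot\mid x)$, whose densities are $f_1$ and $f_{t+1}(\cdot\mid x)$. We write $E_{t,x}$ for expectation given $\theta_t=x$. All functions are measurable, and "increasing" and "decreasing" are meant weakly.

Two standing conditions spell out Yoon's stochastic dominance, regularity, and convergence requirements. First, the impulse response $I_{t+1}=-(\partial F_{t+1}/\partial x)/f_{t+1}$ is nonnegative and satisfies

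$$F_{t+1}(y\mid z)-F_{t+1}(y\mid x)=\int_z^x I_{t+1}(y\mid v)f_{t+1}(y\mid v)\,dv. \tag{1}$$

Where the density vanishes, any fixed nonnegative version of $I_{t+1}$ may be used. Second,

$$E_{t,x}\Big[\sum_{s=t}^T\delta^{s-t}\theta_s\Big]<\infty\qquad\text{for all }t,x. \tag{2}$$

Conditions (1) and (2) are in force in every result below.

Let $h$ denote the reports made before period $t$, none of which has led to a sale. After a current report $z$, a mechanism charges $\mu_t(h,z)$ and either sells, which ends the mechanism, or continues. Let $U_t(z,x;h)$ be the expected discounted payoff, from period $t$ on, of a buyer of type $x$ who reports $z$ now and truthfully later. Put $U_t(x;h)=U_t(x,x;h)$. A selling rule is *dynamically implementable* if some transfers give

$$U_t(x;h)\ge U_t(z,x;h)\qquad\text{for all }t,h,x,z. \tag{3}$$

Participation requires $U_1(x)\ge0$ for all $x$.

A stopping time takes the value $\infty$ when there is no sale, and every quantity evaluated at that time is zero. Define

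$$M_{t,s}=\prod_{j=t+1}^s\delta I_j(\theta_j\mid\theta_{j-1}),\qquad M_{t,t}=1.$$

If $\tau$ is the sale period under the reports $(h,z,\theta_{t+1},\theta_{t+2},\ldots)$, the buyer's *marginal payoff* is

$$D_t(z,x;h)=E_{t,x}[M_{t,\tau}]. \tag{4}$$

This is Yoon's $D_t$, his equation (A2). It equals one when $z$ leads to an immediate sale. For the other reports he denotes it by $J_t$.

### 2.2. The relaxed problem

The inherited information rent is given by

$$r_1=\frac{1-F_1(\theta_1)}{f_1(\theta_1)},\qquad r_{t+1}=r_tI_{t+1}(\theta_{t+1}\mid\theta_t).$$

The relaxed problem is to maximize $E[\delta^{\sigma-1}(\theta_\sigma-r_\sigma)]$ over stopping times $\sigma$. At a state $(\theta_t,r_t)=(x,r)$, the continuation value and the stopping gain are

$$C_t(x,r)=\sup_{\sigma>t}E_{t,x}\big[\delta^{\sigma-t}\theta_\sigma-rM_{t,\sigma}\big],\qquad G_t(x,r)=x-r-C_t(x,r). \tag{5}$$

Here $\sigma$ ranges over the stopping times of $\theta_{t+1},\theta_{t+2},\ldots$, including $\sigma=\infty$. The *relaxed rule* computes $r_t$ from the reports and sells the first time that $G_t\ge0$ at the reported state.

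### 2.3. Yoon's theorem

A function of the state is called increasing if it is increasing in $x$ and decreasing in $r$. Write $w(x,r)=x-r$, and let $P_{t+1}g(x,r)$ be the expectation of $g(\theta_{t+1},r_{t+1})$ given the state $(x,r)$ in period $t$. We keep Yoon's numbering of the assumptions.

**Assumption 1.** (Dynamic single crossing) For $t<T$, the function $A_t=w-\delta P_{t+1}w$ is increasing.

**Assumption 2.** (Stochastic monotonicity) Each $P_{t+1}$ maps bounded increasing functions to increasing functions.

**Assumption 3.** (On-path single crossing) If the relaxed rule sells after $h$ at the current report $z$, it also sells after $h$ at every current report $z'>z$.

**Assumption 4.** (Monotone information rent propagation) Suppose two report sequences of length $s$ differ only in a period $t<s$, and neither leads to a sale before period $s$. Then $r_s$ is weakly smaller for the sequence with the higher period-$t$ report.

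Yoon's Theorem 2 imposes Assumptions 1–4 and the pointwise bound

$$\delta I_{t+1}(y\mid x)\le1\qquad\text{for all }t,x,y. \tag{6}$$

It concludes that, for the relaxed rule, $J_t$ lies in $[0,1]$ and is increasing over continuation reports, and that the rule is dynamically implementable.

## 3 Optimal stopping and an auxiliary chain

### 3.1. Impulse responses as probabilities

In place of (6) we use

$$\int_\Theta\delta I_{t+1}(y\mid x)f_{t+1}(y\mid x)\,dy\le1\qquad\text{for all }t<T\text{ and all }x. \tag{7}$$

Clearly (6) implies (7). So does Assumption 1, because (7) says exactly that $A_t$ is decreasing in $r$.

Under (7), define a Markov chain $Z$ as follows. From $Z_t=x$, it moves to $Z_{t+1}=y$ with density $\delta I_{t+1}(y\mid x)f_{t+1}(y\mid x)$. With the remaining probability it is killed before reaching period $t+1$.

**Lemma 1.** *Under (7), for every stopping time $\sigma\ge t$,*

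$$E_{t,x}[M_{t,\sigma}]=\Pr\{\sigma,\text{ applied to the path of }Z,\text{ stops while }Z\text{ is alive}\mid Z_t=x\}.$$

### 3.2. Information rent and delay

By (5), every way of waiting replaces the rent $r$ by $rE_{t,x}[M_{t,\sigma}]$. Lemma 1 says that the multiplier is a probability. Waiting thus saves a fraction of the rent, and it is more attractive when the rent is larger.

**Lemma 2.** *Under (7), $G_t(x,r)$ is decreasing in $r$.*

With complete information the seller stops the first time that $G_t(\theta_t,0)\ge0$. By Lemma 2 this inequality holds whenever $G_t(\theta_t,r_t)\ge0$. We obtain Yoon's delay result, his Corollary 2, with (7) in place of Assumptions 1 and 2.

**Corollary 1.** *Under (7), along every path of values, the relaxed rule sells no earlier than the complete-information rule.*

### 3.3. Dynamic implementation

**Theorem 1.** *Suppose Assumptions 3 and 4 and condition (7) hold. Then, for the relaxed rule, $D_t(z,x;h)$ lies in $[0,1]$ and is increasing in $z$. The rule is dynamically implementable, by transfers under which*

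$$U_t(x;h)=\int_{\underline\theta}^xD_t(v,v;h)\,dv\ge0.$$

Since (6) implies (7) and $J_t$ is a restriction of $D_t$, this contains all of Yoon's Theorem 2.

The proof has two steps. A higher report cannot postpone the sale, so it makes a sale during the lifetime of $Z$ more likely. This probability then plays the part of the winning probability in a static auction, and Myerson's payment formula applies.

### 3.4. Thresholds at a fixed information rent

Theorem 1 does not use Yoon's threshold theorem, his Theorem 1. We include it for completeness.

**Proposition 1.** (Yoon) *Under Assumptions 1 and 2, $G_t$ is increasing. There is a threshold $c_t(r)\le\infty$, increasing in $r$, such that $G_t(x,r)\ge0$ if and only if $x\ge c_t(r)$.*

Here our proof is a condensed form of Yoon's induction. The only addition is that $G_t$ is continuous in $x$, which ensures a sale at the threshold itself.

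## 4 Examples

**Example 1.** (Autoregressive values) Let $\theta_{t+1}=\gamma\theta_t+(1-\gamma)\epsilon_{t+1}$, where $0\le\gamma<1$ and the shocks are i.i.d. on $\Theta$ with a density and a finite mean. Then $I_{t+1}=\gamma$. The chain $Z$ is the value process itself, killed with probability $1-\delta\gamma$ in each period, and $D_t=E_{t,x}[(\delta\gamma)^{\tau-t}]$.

**Example 2.** (Power transition) Take $T=2$, $\delta=1$, a uniform initial value on $(0,1]$, and $F_2(y\mid x)=y^x$. This is Yoon's Example 5. Both (6) and Assumption 1 fail, so his Theorem 2 does not apply. However, the integral in (7) equals $(1+x)^{-2}\le1$, and Assumptions 3 and 4 hold (Appendix B). Theorem 1 therefore gives implementability.

## 5 Discussion

We have derived implementability from Assumptions 3 and 4 and the averaged bound (7). The bound serves both sides of the problem through Lemma 1. For the seller, it means that waiting cannot increase the expected discounted rent. For the buyer, it means that an earlier sale cannot lower the marginal payoff. Assumptions 3 and 4 enter only to show that a higher report does not postpone the sale. They still refer to the relaxed rule, and have to be checked in each application.

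## Appendix A: Proofs for Section 3

**Proof of Lemma 1:** For finite $s$, the event $\{\sigma=s\}$ is a set $B_s$ of paths $(y_{t+1},\ldots,y_s)$. With $y_t=x$, its contribution to either side is

$$\int_{B_s}\prod_{j=t+1}^s\delta I_j(y_j\mid y_{j-1})f_j(y_j\mid y_{j-1})\,dy_{t+1}\cdots dy_s,$$

read as $1\{\sigma=t\}$ when $s=t$. Sum over $s$. *Q.E.D.*

**Proof of Lemma 2:** By (5),

$$G_t(x,r)=\inf_{\sigma>t}\Big\{x-E_{t,x}[\delta^{\sigma-t}\theta_\sigma]-r\big(1-E_{t,x}[M_{t,\sigma}]\big)\Big\}.$$

The set of stopping times does not depend on $r$, and each expression in braces is decreasing in $r$ by Lemma 1. *Q.E.D.*

**Proof of Theorem 1:** *Step 1: Monotonicity.* Fix $h$, current reports $z<z'$, and a common sequence of later reports. Suppose the sequence containing $z$ leads to a sale in period $s$. We claim that the one containing $z'$ leads to a sale by period $s$.

For $s=t$ this is Assumption 3. Let $s>t$, and suppose the second sequence has not led to a sale before $s$. The two sequences have the same period-$s$ report $y$, and their rents satisfy $r_s'\le r_s$ by Assumption 4. Lemma 2 gives $G_s(y,r_s')\ge G_s(y,r_s)\ge0$, which proves the claim.

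By (4) and Lemma 1, $D_t(z,x;h)$ is the probability, given $Z_t=x$, that the reports $(h,z,Z_{t+1},Z_{t+2},\ldots)$ lead to a sale while $Z$ is alive. The law of $Z$ does not depend on $z$, and by the claim the event grows with $z$. Hence $D_t$ lies in $[0,1]$ and is increasing in $z$.

*Step 2: Transfers.* Put

$$u_t(x;h)=\int_{\underline\theta}^xD_t(v,v;h)\,dv\in[0,x],$$

with $u_{T+1}=0$ if $T<\infty$. Fix $t$ and $h$, and define

$$W(z,x)=\begin{cases}x&\text{if the rule sells at }z,\\ \delta E_{t,x}[u_{t+1}(\theta_{t+1};h,z)]&\text{otherwise,}\end{cases}\qquad \mu_t(h,z)=W(z,z)-u_t(z;h).$$

We first check that

$$W(z,x)-W(z,z)=\int_z^xD_t(z,v;h)\,dv. \tag{A1}$$

If the rule sells at $z$, both sides are $x-z$. If it does not and $t=T$, both are zero. Otherwise let $d(y)=D_{t+1}(y,y;h,z)$. Tonelli's theorem gives $W(z,x)=\delta\int_\Theta d(y)[1-F_{t+1}(y\mid x)]\,dy$, which is finite by (2). By (1) and Tonelli's theorem again,

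$$W(z,x)-W(z,z)=\int_z^x\!\int_\Theta d(y)\,\delta I_{t+1}(y\mid v)f_{t+1}(y\mid v)\,dy\,dv.$$

Conditioning on the first move of $Z$ shows that the inner integral is $D_t(z,v;h)$. This proves (A1).

From (A1) and Step 1, whether $x\ge z$ or $x\le z$,

$$u_t(x;h)-\big[W(z,x)-\mu_t(h,z)\big]=\int_z^x\big[D_t(v,v;h)-D_t(z,v;h)\big]\,dv\ge0, \tag{A2}$$

with equality when $z=x$.

It remains to see that $u_t$ is the truthful payoff $U_t$. Iterating the equality case of (A2) shows that $u_t(x;h)$ is the expected discounted truthful payoff in periods $t,\ldots,N$, plus the remainder $E_{t,x}[\delta^{N+1-t}u_{N+1}1\{\tau>N\}]$. If $T<\infty$, take $N=T$. If $T=\infty$, the remainder tends to zero by (2), since $0\le u_{N+1}\le\theta_{N+1}$. The payoff series converges absolutely in expectation, also by (2), since truthful payments satisfy $|\mu_s|\le\theta_s+\delta E[\theta_{s+1}\mid\theta_s]$.

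Thus $U_t(x;h)=u_t(x;h)$ for all $t,h,x$. It follows that $U_t(z,x;h)=W(z,x)-\mu_t(h,z)$, so (A2) is (3). *Q.E.D.*

**Proof of Proposition 1:** We show that $C_t$ and $G_t$ are both increasing. For $T<\infty$ we have $C_T=0$ and $G_T=w$, and the Bellman equation gives

$$C_t=\delta P_{t+1}\max\{w,C_{t+1}\},\qquad G_t=A_t+\delta P_{t+1}\min\{0,G_{t+1}\}.$$

Assumption 2 extends to integrable increasing functions by truncation, so Assumptions 1 and 2 carry the claim from $t+1$ to $t$. For $T=\infty$, replace $\sigma$ in (5) by "no sale" on $\{\sigma>N\}$ and apply monotone convergence to each of the two terms. This shows that $C_t$ is the limit of its finite-horizon versions, and the claim passes to the limit.

Since $C_t+G_t=x-r$ and both terms increase in $x$, the gain $G_t$ is 1-Lipschitz in $x$. Hence $\{x:G_t(x,r)\ge0\}$ is an upper set, closed in $\Theta$, that shrinks as $r$ rises. Let $c_t(r)$ be its infimum. *Q.E.D.*

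## Appendix B: Calculations for Example 2

Here $I_2(y\mid x)=-y\ln y/x$, which exceeds one at $y=1/e$ when $x<1/e$. The integral in (7) is $-\int_0^1y^x\ln y\,dy=(1+x)^{-2}$. Therefore

$$A_1(x,r)=x-r-\frac{x}{1+x}+\frac{r}{(1+x)^2}.$$

Its derivative in $x$ tends to $-2r$ as $x\to0$, so Assumption 1 fails.

After reports $(x,y)$ the rent is $r_2=-\frac{1-x}{x}\,y\ln y$. This is decreasing in $x$, which is Assumption 4.

Put $b(x,y)=x+(1-x)\ln y$. The period-2 gain is $(y/x)\,b(x,y)$ and $b$ is increasing in $y$, so Assumption 3 holds in period 2. The period-1 gain at the report $x$ is

$$2x-1-\int_0^1\max\{b(x,y),0\}\,y^x\,dy.$$

When $x$ rises by $\varepsilon$, the factor $y^x\le1$ weakly falls and $b$ rises by $\varepsilon(1-\ln y)$. The integral thus rises by at most $\varepsilon\int_0^1(1-\ln y)\,dy=2\varepsilon$. The gain is therefore increasing, and Assumption 3 holds in period 1 as well.
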